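# Minimax rates for convex classes of densities observed with an admixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax $L_1$ risk for the principal component of a two-component mixture whose known concentrations vary and stay away from one. The principal density belongs to a convex class, the admixture is least favourable, and neither density need be bounded. For $0<p<2$, the risk is of order $N^{-1/(p+2)}$ if and only if the metric entropy of the class is of order $\varepsilon^{-p}$, whether or not the admixture is known. For $p>2$, entropy no longer determines the rate, and the sharp exponent in the general lower bound is $(p-1)/p^2$. For every convex class, knowing the admixture reduces the worst-case risk by a factor of at most $\exp(C\sqrt{\ln N})$. For nonconvex classes depending on $N$, this factor can be nearly $\sqrt N$.

*Key words and phrases.* Mixture with varying concentrations, minimax risk, metric entropy, change of density.

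## 1. Introduction and survey of the literature

Suppose that a biomarker is measured in $N$ patients whose diagnoses are uncertain. Patient $j$ has the disease with a known probability $w_j$. The measurement then has density $w_jh_1+(1-w_j)h_2$, where $h_1$ describes the disease and $h_2$ is an admixture. Lodatko and Maĭboroda [11] considered the estimation of $h_1$ in three situations:

1. nothing is known about $h_2$;
2. $h_2$ is given;
3. $h_2$ belongs to a parametric family.

They proved the consistency of sieve maximum likelihood histograms for densities bounded away from zero and infinity, and obtained a rough bound for the rate. Two questions arise from their work. What determines the best possible rate? How much is information about the admixture worth?

For sieve methods one expects the rate to solve the equation $H(\varepsilon)=N\varepsilon^2$, where $H$ is the metric entropy of the class. For pure samples and $L_1$ loss this is only an upper bound, even for convex classes. We show that a least favourable admixture makes it exact for every convex class with $H(\varepsilon)\asymp\varepsilon^{-p}$, $p<2$, provided that the concentrations vary and stay away from one. We also find the sharp lower bound that replaces it for $p>2$.

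Under the same condition on the concentrations, the worst-case risks in the three situations differ by a factor $N^{o(1)}$ for every convex class. This fails without convexity.

Section 2 defines the risks. Section 3 contains the theorems, and Section 4 their proofs.

Kernel estimators for mixtures with varying concentrations are studied in [17], and optimal demixing of smooth densities in [6]. Entropy methods go back to Le Cam [9] and Birgé [3]. The $L_1$ upper bound is due to Yatracos [19]; see also [5]. The lower bounds of Yang and Barron [18] require a comparison of the loss with the Kullback–Leibler divergence. The closest result to ours is that of Shrotriya and Neykov [16], who determine the $L_2$ risk for pure samples from uniformly bounded convex classes, where such a comparison is available. Obstructions to characterizing the $L_1$ risk of arbitrary classes are given in [10].

In our setting the comparison has to be created by choosing the admixture. The main step, Lemma 4.4, is an analogue for convex sets of the change of density theorems of Rosenthal [14] and Maurey [12], with entropy taking the place of Rademacher type. Our examples borrow from [2] the idea of identifying a distribution by a part of small mass. Other borrowed devices are credited where they are used.

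## 2. The setting of the problem

All densities are defined on $[0,1]$, and $\|\cdot\|$ is the $L_1$ norm. The sample $\Xi_N=(\xi_1,\dots,\xi_N)$, $N\ge2$, consists of independent variables with densities $w_jh_1+(1-w_j)h_2$. The concentrations $w_j=w_{j:N}\in[0,1]$ are known, and $\bar w_N$ is their mean. We use the following condition.

**(W)** There is $c_0>0$ such that, for all $N\ge 2$,
$$\frac1N\sum_{j=1}^N(w_j-\bar w_N)^2\ge c_0,\qquad \max_j w_j\le1-c_0 .$$

The first inequality is the condition of [11]. The second says that no observation is nearly pure.

For nonempty classes of densities $\mathcal F$ and $\mathcal G$, put
$$R_N(\mathcal F,\mathcal G)=\inf_{\hat h}\ \sup_{h_1\in\mathcal F,\ h_2\in\mathcal G}\mathsf E\|\hat h(\Xi_N)-h_1\|.$$
With $\mathcal D$ denoting the class of all densities, let
$$R_N^+=R_N(\mathcal F,\mathcal D),\qquad R_N^-=\sup_{g\in\mathcal D}R_N(\mathcal F,\{g\}).$$
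Thus $R_N^+$ corresponds to an unknown admixture, and $R_N^-$ to the least favourable known one, which may depend on $N$. The worst-case risk over parametric models of the admixture lies between them.

Let $H(\varepsilon)$ be the logarithm of the smallest number of closed balls of radius $\varepsilon$, centred in $\mathcal F$, that cover $\mathcal F$. The symbols $O$ and $\asymp$ refer to $N\to\infty$ or $\varepsilon\to0$. Positive constants $c,C$ may change from line to line.

## 3. Main results

**Theorem 3.1.** *Let* (W) *hold, let $\mathcal F$ be convex, and let $0<p<2$. The following are equivalent:*

1. $H(\varepsilon)=O(\varepsilon^{-p})$;
2. $R_N^+=O(N^{-1/(p+2)})$;
3. $R_N^-=O(N^{-1/(p+2)})$.

*The three statements are also equivalent if $O$ is replaced by $\asymp$ in each of them.*

There is no such theorem for pure samples. Divide $[0,1]$ into intervals with lengths proportional to $k^{-3}$. Consider the densities equal to $1+t_k$ and $1-t_k$ on the two halves of the $k$th interval, where $|t_k|\le1/2$. Here $H(\varepsilon)\asymp\varepsilon^{-1/2}$, as for a ball of twice differentiable densities. The pure-sample rates of the two classes are $N^{-1/2}$ and $N^{-2/5}$, respectively. With an admixture both are $N^{-2/5}$. This example also shows that the second inequality in (W) cannot be omitted.

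The next result shows that $p=2$ is a true threshold.

**Theorem 3.2.** *Let* (W) *hold.*

1. *If $\mathcal F$ is convex and $H(\varepsilon)\asymp\varepsilon^{-p}$ with $p\ge2$, then*
$$N^{-(p-1)/p^2-o(1)}\le R_N^-\le R_N^+\le CN^{-1/(p+2)}.$$
2. *For every $p>2$ there is a convex class with $H(\varepsilon)\asymp\varepsilon^{-p}$ such that $R_N^+\le CN^{-(p-1)/p^2}\ln N$ for infinitely many $N$.*
3. *If $2<q<p<q+1-2/q$, there is a convex class with $H(\varepsilon)\asymp\varepsilon^{-p}$ and $R_N^+=O(N^{-1/(q+2)})$.*

The upper bound in assertion 1 is attained by Hölder balls of order $1/p$, already for pure samples. Hence neither exponent can be improved. They coincide at $p=2$. By assertion 3, Theorem 3.1 fails for every exponent greater than two.

The last two theorems involve no entropy assumption.

**Theorem 3.3.** *Let* (W) *hold. There is a constant $C$, depending only on $c_0$, such that for all convex classes $\mathcal F,\mathcal G$ and all $N\ge2$,*
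$$R_N(\mathcal F,\mathcal G)\le e^{C\sqrt{\ln N}}\ \sup_{g\in\mathcal G}R_N(\mathcal F,\{g\}).$$
*In particular, $R_N^-\le R_N^+\le e^{C\sqrt{\ln N}}R_N^-$.*

**Theorem 3.4.** *Let* (W) *hold. For every sufficiently large $N$ there is a finite class $\mathcal F$ for which*
$$R_N^-\le CN^{-1}\ln^5N,\qquad R_N^+\ge cN^{-1/2}\ln N,$$
*where $c$ and $C$ depend only on $c_0$.*

## 4. Proofs of theorems

Put $c_1=c_0/4$. Pair the largest concentration with the smallest, the second largest with the second smallest, and so on, as long as the difference is at least $c_1$. If this gives $M$ pairs, the remaining concentrations lie in an interval of length $c_1$. Therefore $c_0\le2M/N+c_1^2$, and $M\ge c_1N$.

For a pair $(\xi,\xi')$ with concentrations $w>w'$, the statistic
$$\frac{(1-w')\varphi(\xi)-(1-w)\varphi(\xi')}{w-w'}\tag{1}$$
has mean $\int\varphi h_1$. Let $\hat\mu(\varphi)$ be its average over a fixed collection of at least $cN$ pairs. If $|\varphi|\le1$, then Hoeffding's inequality and independence give
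$$\mathsf P\Big\{\Big|\hat\mu(\varphi)-\int\varphi h_1\Big|>t\Big\}\le2e^{-cNt^2},\qquad \operatorname{Var}\hat\mu(\varphi)\le\frac CN\int\varphi^2(h_1+h_2).\tag{2}$$

**Lemma 4.1.** *For every class and every $\varepsilon>0$, $R_N^+\le3\varepsilon+C\sqrt{H(\varepsilon)/N}$.*

*Proof.* This is the argument of [19]. We may assume $\ln2\le H(\varepsilon)<\infty$. Take a minimal $\varepsilon$-net $\{f_k\}$, and let $\varphi$ run over the indicators of the sets $\{f_k>f_l\}$. Choose $f_k$ minimizing $\max_\varphi|\hat\mu(\varphi)-\int\varphi f_k|$.

Put $\zeta=\max_\varphi|\hat\mu(\varphi)-\int\varphi h_1|$. If $\|f_l-h_1\|\le\varepsilon$, then
$$\|f_k-f_l\|=2\int_{\{f_k>f_l\}}(f_k-f_l)\le2\varepsilon+4\zeta .$$
By (2), $\mathsf E\zeta\le C\sqrt{H(\varepsilon)/N}$. □

We write $I$ for mutual information and $\mathsf K$ for the Kullback–Leibler divergence. Since $(1+t)\ln(1+t)-t$ is comparable to $|t|\ln(1+|t|)$ on $[-1,\infty)$, any two densities $b+d$ and $b$ satisfy
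$$c\int\psi(d,b)\le\mathsf K(b+d,b)\le C\int\psi(d,b),\qquad \psi(d,b)=|d|\ln(1+|d|/b).\tag{3}$$
We also use a standard bound. If observations are independent given a parameter, their information about it is at most the sum of the expected divergences of their conditional laws from any fixed laws.

Fix $1<r\le2$. Let $\pi$ be a distribution on a finite set of densities, let $f\sim\pi$, and put $\bar f=\mathsf Ef$. Define
$$s_\pi(x)=\min_{a\in\mathbb R}\big(\mathsf E|f(x)-a|^r\big)^{1/r},\qquad \Lambda(\pi)=\int s_\pi,\qquad g_\pi=\frac{s_\pi}{\Lambda(\pi)},$$
the last when $\Lambda(\pi)>0$. The density $g_\pi$ will be our admixture.

Let $f_1,\dots,f_m$ be independent with law $\pi$, and let $F_m$ be their average. The von Bahr–Esseen inequality [1] states that $\mathsf E|\sum v_i|^r\le2\sum\mathsf E|v_i|^r$ for independent centred variables. Since $\mathsf E|f(x)-\bar f(x)|^r\le4s_\pi^r(x)$, it gives
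$$\mathsf E|F_m(x)-\bar f(x)|^r\le8m^{1-r}s_\pi^r(x).\tag{4}$$

**Lemma 4.2.** *If $\Xi_N$ is drawn with $h_1=F_m$ and $h_2=g_\pi$, then*
$$I(f_1,\dots,f_m;\Xi_N)\le CNm^{1-r}\Lambda(\pi)^r .$$

*Proof.* Compare the law of $\xi_j$ with $w_j\bar f+(1-w_j)g_\pi\ge c_0g_\pi$. Note that $F_m=\bar f$ where $s_\pi=0$, and that $\psi(d,b)\le C|d|^rb^{1-r}$. By (3) and (4), the expected divergence is at most
$$Cm^{1-r}\int_{\{s_\pi>0\}} s_\pi^rg_\pi^{1-r}=Cm^{1-r}\Lambda(\pi)^r.\qquad\square$$

We therefore need a prior with large Shannon entropy and small $\Lambda$. The obstacle is that the densities may have high peaks in different places. The next lemma shows that such peaks either can be removed by changing the prior, or make the averages $F_m$ expensive to describe.

**Lemma 4.3.** *Let $0<\kappa<1/4$. There is $K=K(r,\kappa)$ with the following property. Every set $\mathcal P$ of $e^D\ge2$ densities, of diameter $\ell$, carries a distribution $\pi$ with Shannon entropy at least $D/2$ for which one of the following holds, where $\Lambda=\Lambda(\pi)$.*

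(a) $\Lambda\le K\ell$.

(b) *There is $T\ge1$ such that, with*
$$m=\lceil T^{r-2\kappa}\rceil,\qquad \tau=\Lambda T^{1-r-2\kappa},$$
*we have $\tau\le2\ell$, and every random element $V$ of $L_1$ with $\mathsf E\|V-F_m\|\le\tau$ satisfies*
$$I(f_1,\dots,f_m;V)\ge DT^{r-4\kappa}/K .$$

*Proof.* Here $c,C$ depend only on $r$ and $\kappa$, and $K$ is chosen sufficiently large.

*Step 1: the prior.* Denote Shannon entropy by $\mathsf S$. Let $\pi$ maximize the continuous function
$$\Psi(\pi)=\mathsf S(\pi)+\frac D2\big(1+\Lambda(\pi)/\ell\big)^{-\kappa}$$
over the distributions on $\mathcal P$. Comparison with the uniform distribution gives $\mathsf S(\pi)\ge D/2$. Assume from now on that $\Lambda>K\ell$.

Let $\pi_i^V$ be the conditional law of $f_i$ given $V$. Then $\mathsf E\Psi(\pi_i^V)\le\Psi(\pi)$. The convex function $(1+t/\ell)^{-\kappa}$ lies above its tangent at $t=\Lambda$. Also, $\mathsf E\Lambda(\pi_i^V)\le\Lambda$, because $\Lambda(\cdot)$ is concave. Hence
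$$I(f_i;V)\ge cD\Big(\frac\ell\Lambda\Big)^{\kappa}\Big(1-\frac{\mathsf E\Lambda(\pi_i^V)}{\Lambda}\Big).\tag{5}$$

*Step 2: the height of the peaks.* Let $X$ have density $g_\pi$ and be independent of $(f_1,\dots,f_m,V)$. Let $a(x)$ attain the minimum defining $s_\pi(x)$, and put
$$u_i=\frac{f_i(X)-a(X)}{s_\pi(X)},\qquad v_i=\frac{f_i(X)-\bar f(X)}{s_\pi(X)} .$$
Given $X$, the $v_i$ are independent and centred. Moreover,
$$\mathsf E(|u_i|^r\mid X)=1,\qquad |u_i-v_i|\le1,\qquad 1\le\mathsf E(|v_i|^r\mid X)\le4,\qquad \mathsf E|v_i|\le\ell/\Lambda .$$
Put $T_0=(\Lambda/2\ell)^{1/(r-1)}$, so that $T_0\ge\Lambda/2\ell>K/2$. There is $T\ge T_0$ with
$$\mathsf P\{|v_1|\ge T\}\ge T^{-r-\kappa}.\tag{6}$$
Indeed, otherwise
$$1\le\mathsf E|v_1|^r\le T_0^{r-1}\mathsf E|v_1|+\int_{T_0}^\infty rt^{-1-\kappa}\,dt\le\frac12+\frac r\kappa T_0^{-\kappa}<1 .$$
This $T$ depends only on $\pi$, and $\tau\le\Lambda T_0^{1-r}=2\ell$.

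*Step 3: $V$ locates the peaks.* Put
$$S=\sum_{i=1}^mv_i,\qquad \hat S=\frac{m(V(X)-\bar f(X))}{s_\pi(X)},\qquad B=\{|\hat S|\ge T/4\}.$$
The assumption on $V$ gives
$$\mathsf E|S-\hat S|\le m\tau/\Lambda=mT^{1-r-2\kappa}.\tag{7}$$
Given $X$, every partial sum of the $v_i$ has $r$th absolute moment at most $8m\le16T^{r-2\kappa}$. Markov's inequality yields
$$\mathsf P(B)\le\mathsf P\{|S|\ge T/8\}+\mathsf P\{|S-\hat S|\ge T/8\}\le CT^{-2\kappa}.\tag{8}$$

Consider the disjoint events
$$A_i=\Big\{|v_i|\ge T,\ \ \max_{l\ne i}|v_l|<T,\ \ |S-v_i|\le T/2\Big\}.$$
Given $X$, the last two conditions are independent of the first, and hold with probability at least $1-CT^{-2\kappa}\ge1/2$. Thus $\mathsf P(A_i)\ge T^{-r-\kappa}/2$ by (6). On $A_i\setminus B$ we have $|S-\hat S|\ge T/4$. By disjointness and (7),
$$\sum_i\mathsf P(A_i\cap B)\ge\frac m2T^{-r-\kappa}-4mT^{-r-2\kappa}\ge\frac m4T^{-r-\kappa}.\tag{9}$$

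*Step 4: locating the peaks reduces $\Lambda$.* Let $Z_i=\mathsf E(|u_i|^r\mid V,X)$, so that $\mathsf EZ_i=1$. Using the centre $a(x)$ in the definition of $s_{\pi_i^V}(x)$, we get $\mathsf E\Lambda(\pi_i^V)\le\Lambda\,\mathsf EZ_i^{1/r}$.

The function $\omega(z)=1+(z-1)/r-z^{1/r}$ is convex and nonnegative, and vanishes only at $z=1$. Hence $\omega(z)\ge c(z-2)_+$. As $B$ is determined by $(V,X)$,
$$1-\frac{\mathsf E\Lambda(\pi_i^V)}\Lambda\ge\mathsf E\,\omega(Z_i)\ge c\big(\mathsf E|u_i|^r\mathbb 1_B-2\mathsf P(B)\big).$$
On $A_i$ we have $|u_i|\ge T/2$. By (8) and (9), the sum over $i$ of the right-hand sides is at least
$$cm\big(T^{-\kappa}/16-CT^{-2\kappa}\big)\ge cmT^{-\kappa}/32 .$$
Finally, independence of the $f_i$, inequality (5), and $\Lambda/\ell\le2T$ imply
$$I(f_1,\dots,f_m;V)\ge\sum_iI(f_i;V)\ge cDmT^{-2\kappa}\ge cDT^{r-4\kappa}.\qquad\square$$

**Lemma 4.4.** *Let $\mathcal F$ be convex, $p>0$, $1<r\le2$, and $p(r-1)<r$. Assume that either $H(\varepsilon)=O(\varepsilon^{-p})$ or $R_N^-=O(N^{-1/(p+r)})$. Then there are constants $C,C_1$ with the following properties. Every set $\mathcal P\subset\mathcal F$ of $e^D\ge2$ densities, of diameter $\ell$, carries a distribution $\pi$ with*
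$$\mathsf S(\pi)\ge D/2,\qquad \Lambda(\pi)\le C(\ell+D^{-1/p}).\tag{10}$$
*If, in addition, $\mathcal P$ is $\varepsilon$-separated, $D\ge8$, and*
$$C_1N(\ell+D^{-1/p})^r\le D,\tag{11}$$
*then $R_N^-\ge\varepsilon/16$.*

*Proof.* Apply Lemma 4.3 with $\kappa=(r-p(r-1))/(2p+10)$. In case (a), (10) is immediate. In case (b), note that $F_m\in\mathcal F$ by convexity.

Under the entropy assumption, let $V$ be a nearest point to $F_m$ in a minimal $\tau$-net. Its information about $(f_1,\dots,f_m)$ is at most $H(\tau)\le C\tau^{-p}$.

Under the risk assumption, choose $n\le C\tau^{-p-r}$ with $R_n^-<\tau$. This is possible since $\tau\le4$. Let $V$ be an estimator with risk at most $\tau$ for the known admixture $g_\pi$, applied to $\Xi_n$ with $h_1=F_m$. By Lemma 4.2, its information is at most
$$C\tau^{-p-r}m^{1-r}\Lambda^r\le C\tau^{-p}T^{6\kappa}.$$

Under either assumption, (b) gives
$$DT^{r-4\kappa}\le C\Lambda^{-p}T^{p(r-1+2\kappa)+6\kappa}.$$
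The powers of $T$ are equal by the choice of $\kappa$. This proves (10).

Now let $h_1\sim\pi$ and $h_2=g_\pi$. For a suitable $C_1$, Lemma 4.2 with $m=1$ and (11) give $I(h_1;\Xi_N)\le D/4$. By Fano's inequality, any rule identifying $h_1$ errs with probability at least $(D/2-D/4-\ln2)/D\ge1/8$. Every estimator therefore has risk at least $\varepsilon/16$. □

We record a consequence. For convex $\mathcal F$, $1<r\le2$ and $p(r-1)<r$,
$$H(\varepsilon)\asymp\varepsilon^{-p}\quad\Longrightarrow\quad R_N^-\ge cN^{-1/(p+r)}\ \text{ for large }N.\tag{12}$$
Indeed, for a large constant $L$ and small $\varepsilon$ we have $H(\varepsilon)-H(L\varepsilon)\ge c\varepsilon^{-p}$. Some ball of radius $L\varepsilon$ thus contains an $\varepsilon$-separated subset of $\mathcal F$ with $D\ge c\varepsilon^{-p}$. Condition (11) holds when $\varepsilon$ is a small multiple of $N^{-1/(p+r)}$.

*Proof of Theorem 3.1.* Statement 1 implies statement 2 by Lemma 4.1, and statement 2 clearly implies statement 3.

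Assume statement 3, and take $r=2$ and $\varepsilon\le1$. Choose $N\le C\varepsilon^{-p-2}$ with $R_N^-<\varepsilon/16$. Consider $e^D$ points of $\mathcal F$ that are $\varepsilon$-separated and lie in a ball of radius $2\varepsilon$. If $D\ge8\varepsilon^{-p}$, then (11) must fail, so $D<C_1N(5\varepsilon)^2$. In all cases $D\le C\varepsilon^{-p}$. Consequently
$$H(\varepsilon)\le H(2\varepsilon)+C\varepsilon^{-p}.$$
Since $H(2)=0$, summation over dyadic scales gives statement 1.

If $H(\varepsilon)\asymp\varepsilon^{-p}$, then (12) with $r=2$ gives the matching lower bound for both risks. Conversely, suppose that one of the risks is of order $N^{-1/(p+2)}$. Then statement 1 holds. Moreover, $R_N^+\ge4\varepsilon$ for $N=\lfloor c\varepsilon^{-p-2}\rfloor$ with a small $c$, so Lemma 4.1 gives $H(\varepsilon)\ge c\varepsilon^{-p}$. □

*Proof of Theorem 3.2.* Assertion 1 follows from Lemma 4.1 and from (12) as $r\uparrow p/(p-1)$. The other two assertions use one construction, with parameters $2<q\le p$.

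*The class.* For $i\ge1$ put
$$a_i=(\ln(i+2))^{-1/p},\qquad b_i=\lceil\ln(i+2)\rceil\le2a_i^{-p}.$$
Let $e_i$ be the Rademacher functions rescaled to $[0,1/2)$. Put $\tau_n=n^{-1/q}/\ln n$, and let $\mathcal N$ be an infinite set of powers of two with $\sum_{n\in\mathcal N}\tau_n\le1/2$.

For $n\in\mathcal N$, divide $[1/2,1]$ into $8n$ equal cells. Assign to each $i$ a word of $b_i$ cells so that
$$\text{any set of at most }n\text{ cells contains the words of fewer than }8n\text{ indices.}\tag{13}$$
This is a list recovery property (see [8]), and independent uniform choices can achieve it. A fixed set of at most $n$ cells contains word $i$ with probability at most $8^{-b_i}\le(i+2)^{-2}$. These probabilities sum to less than $1/2$, so the set contains $8n$ words with probability at most $2^{-8n}/(8n)!$. There are at most $2^{8n}$ sets.

Let $t_{ni}$ be the average of the uniform densities on the cells of word $i$. Define $\mathcal F$ as the convex hull of the densities
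$$f_i=\begin{cases}1+a_ie_i&\text{on }[0,1/2),\\ 1+\sum_{n\in\mathcal N}\tau_n(t_{ni}-2)&\text{on }[1/2,1].\end{cases}$$
Write $h_1=\sum\alpha_if_i$ and $x_i=a_i\alpha_i$. We shall use the bound $\|\sum y_ie_i\|\le(\sum y_i^2)^{1/2}$.

*Its entropy.* Since $\|f_i-f_l\|\ge\max(a_i,a_l)/2$ for $i\ne l$, we have $H(\delta)\ge c\delta^{-p}$.

The upper bound on the left half is of a known type [4], and we give a direct proof. Round $\alpha_i$ down to $k_i\delta^2/a_i^2$ with an integer $k_i$. This changes $(x_i)$ by at most $\delta$ in $\ell_2$. We have $\sum k_ia_i^{-2}\le\delta^{-2}$, and $k_i>0$ implies $a_i\ge\delta$. Hence $\sum k_i\ln(i+2)\le\delta^{-p}$. The number of such sequences is at most
$$e^{2\delta^{-p}}\prod_i\big(1-(i+2)^{-2}\big)^{-1}=\tfrac32e^{2\delta^{-p}} .$$

On the right half, let $k$ be the largest element of $\mathcal N$ with $\tau_k\ge\delta$. The terms with $n>k$ have total norm at most $C\delta$. The sum of the other terms lies in the unit ball of a space of dimension $8k$. As $\delta^q\ln(3/\delta)$ increases on $(0,1]$, the entropy of this ball is at most
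$$8k\ln(3/\delta)\le8\delta^{-q}k\tau_k^q\ln(3/\tau_k)\le C\delta^{-q}.$$
Thus $H(\delta)\asymp\delta^{-p}$.

*Estimation on the left half.* Suppose that $N$ is large and that some $n\in\mathcal N$ lies in $[N,2N]$. Put
$$\varepsilon=N^{-(q-1)/(pq)}\ln N .$$
Split the pairs into two groups of nearly equal size. Let $\mathcal L$ be the set of indices whose words at level $n$ consist of cells visited by the first group. By (13), $|\mathcal L|\le16N$.

If $a_i^2\alpha_i\ge\varepsilon^2$, then $a_i\ge\varepsilon$, and each cell of word $i$ has $h_1$-mass at least
$$\tau_n\alpha_i/b_i\ge\tau_n\varepsilon^p/2\ge c(\ln N)^{p-1}/N .$$
Since $p>2$, all cells of such mass are visited with probability at least $1-1/N$. In that case $\sum_{i\notin\mathcal L}x_i^2\le\varepsilon^2$.

For $i\in\mathcal L$, estimate $x_i$ by $2\hat\mu(e_i)$, computed from the second group. By (2), with probability at least $1-1/N$ all the errors are at most $\lambda=C\sqrt{\ln N/N}$. Put $\hat x_i=(2\hat\mu(e_i)-\lambda)_+$. Then $0\le x_i-\hat x_i\le\min(x_i,2\lambda)$, whence $\sum_{i\in\mathcal L}(x_i-\hat x_i)^2\le2\lambda$.

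The estimator $1+\sum_{i\in\mathcal L}\hat x_ie_i$, truncated to $[0,2]$, therefore has risk at most $C(\varepsilon+\sqrt\lambda)$ on the left half. This is $O(\varepsilon)$, because $(q-1)/(pq)\le(p-1)/p^2<1/4$.

*Estimation on the right half.* For $k\in\mathcal N$, use the histogram based on $\hat\mu$ and the $8k$ cells. By (2) and the Cauchy–Schwarz inequality, its risk is at most
$$C\Big(\sqrt{k/N}+\sum_{n\in\mathcal N,\ n>k}\tau_n\Big).\tag{14}$$

For assertion 2, take $q=p$, $\mathcal N=\{2^{2^l}:l\ge l_0\}$, $N\in\mathcal N$ and $k=\sqrt N$. Then (14) is $O(N^{-1/4}+N^{-1/p})=O(\varepsilon)$.

For assertion 3, take $\mathcal N=\{2^l:l\ge l_0\}$ and $k\asymp N^{q/(q+2)}$. Then (14) is $O(N^{-1/(q+2)})$. So is $\varepsilon$, since $pq<(q-1)(q+2)$. □

*Proof of Theorem 3.3.* In this proof all constants depend only on $c_0$. Let $\rho=\sup_{g\in\mathcal G}R_N(\mathcal F,\{g\})$, and let $\Delta$ be the diameter of $\mathcal F$. The principal components $f$ and $f+(f'-f)/(2N)$ give laws of $\Xi_N$ within total variation distance $1/2$. The two-point bound gives
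$$\Delta\le8N\rho .\tag{15}$$
We may therefore assume that $N$ is large.

Fix a finitely supported prior for $\theta=(h_1,h_2)\in\mathcal F\times\mathcal G$. We construct a sequence of auxiliary random densities $U\in\mathcal F$, each accompanied by a part $Y$ of the sample, such that
$$\mathsf E\|U-h_1\|\le d,\qquad I(U;\theta\mid Y)\le L.\tag{16}$$
Given $\theta$, the unused pairs will be independent of $(U,Y)$.

We use the following observation twice. If a random density can be estimated with Bayes risk $b$, then a fresh draw from its posterior law is at expected distance at most $2b$ from it.

*Step 1: the initial density.* As in [2], we use a pure subsample hidden in the data. Let $Y$ consist of the observations with the larger concentration in the first half of the pairs. Each can be generated by tossing a coin with success probability $c_1$, and drawing from $h_1$ on success and from the residual mixture otherwise.

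Fix $f_0\in\mathcal F$, $g_0\in\mathcal G$ and a small constant $\lambda_0>0$. Simulating $\Xi_N$ with principal component $f_0+\lambda_0(h_1-f_0)$ and admixture $g_0$ requires at most a binomial $(N,\lambda_0)$ number of draws from $h_1$. The successful tosses supply these draws, except with probability $C/N$.

Let $U$ be a posterior draw of $h_1$ given the simulated sample, and put $U=f_0$ if the simulation fails. Then $\mathsf E\|U-h_1\|\le2\rho/\lambda_0+C\Delta/N$. Also, $U$ is a randomized function of $Y$ and at most $N$ coins. By (15), we obtain (16) with $d=C\rho$ and $L=N$.

*Step 2: reducing the information.* Suppose that (16) holds, and take $k$ unused pairs $\eta_1,\dots,\eta_k$. As in correlation rounding [13], the chain rule gives an index $t$ such that
$$I(U;\eta_t\mid Y')\le L/k,\qquad Y'=(Y,\eta_1,\dots,\eta_{t-1}).$$
Let $f^*,g^*$ be the conditional means of $h_1,h_2$ given $(U,Y')$, and let $\bar f,\bar g$ be those given $Y'$. By convexity they belong to the respective classes. For each of the two concentrations $w$ of the pair $\eta_t$, put
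$$d_w=w(f^*-\bar f)+(1-w)(g^*-\bar g).$$
The function $\psi$ decreases in its second argument, so (3) gives $\mathsf E\int\psi(d_w,\bar f+\bar g)\le CL/k$.

The linear combination in (1) shows that $|f^*-\bar f|\le(2/c_1)\max_w|d_w|$. Furthermore, $\psi(Ax,b/A)\le A^3\psi(x,b)$ for $A\ge1$. Since $1-w_j\ge c_0$, for every $j$ we have
$$\psi\big(w_j(f^*-\bar f),\,w_j\bar f+(1-w_j)\bar g\big)\le\psi\big(f^*-\bar f,\,c_0(\bar f+\bar g)\big)\le C\sum_w\psi(d_w,\bar f+\bar g).\tag{17}$$

Let $0<\lambda\le1$. Given $(U,Y')$, generate an artificial sample $\Xi^*$ with concentrations $w_1,\dots,w_N$, principal component $\bar f+\lambda(f^*-\bar f)$ and admixture $\bar g$. By (3), (17) and $\psi(\lambda x,b)\le\lambda\psi(x,b)$,
$$I(U;\Xi^*\mid Y')\le C\lambda NL/k .$$

Let $U'$ be a fresh draw from the law of $f^*$ given $(\Xi^*,Y')$. Given $Y'$, the admixture in $\Xi^*$ is known, and the principal component belongs to $\mathcal F$. Hence $\mathsf E\|U'-f^*\|\le2\rho/\lambda$. Jensen's inequality gives $\mathsf E\|f^*-U\|\le d$. By the triangle and data processing inequalities, $(U',Y')$ satisfies (16) with
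$$d'=2d+2\rho/\lambda,\qquad L'=C\lambda NL/k .$$

*Step 3: iteration.* Apply Step 2 a total of $J=\lceil\sqrt{3\ln N}\rceil$ times, with $k\asymp N/J$ and $\lambda=ce^{-J}/J$, where $c$ is so small that $L'\le e^{-J}L$. At the end,
$$L\le N^{-2},\qquad d\le C2^J\rho/\lambda\le e^{C\sqrt{\ln N}}\rho .$$
Draw $\hat h$ from the law of the final $U$ given $Y$. This is a randomized estimator based on the sample alone. By Pinsker's inequality, the laws of $(\hat h,\theta)$ and $(U,\theta)$ are within total variation distance $1/N$. The Bayes risk is thus at most $d+\Delta/N\le e^{C\sqrt{\ln N}}\rho$.

*Step 4: passing to the minimax risk.* Let $\Phi f$ be the indicator of $\{(x,y):0<y<f(x)\}$, viewed in $\mathbb H=L_2([0,1]\times(0,\infty))$. Then $\|\Phi f-\Phi f'\|_{\mathbb H}^2=\|f-f'\|$.

The estimators with values in the unit ball of $\mathbb H$ form a convex weakly compact subset of $L_2([0,1]^N;\mathbb H)$. On this set the quadratic Bayes risk for $\Phi h_1$ is convex and norm continuous, hence weakly lower semicontinuous. It is also affine in the prior. Under these conditions the minimax theorem [7] allows us to exchange the minimum over estimators and the supremum over finitely supported priors.

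Randomization does not reduce a convex risk. We therefore obtain an estimator of $\Phi h_1$ whose maximal risk obeys the bound of Step 3. Replace it by an almost nearest point of a countable dense subset of $\Phi\mathcal F$. This multiplies the risk by at most four, up to an arbitrarily small term. □

*Proof of Theorem 3.4.* We use a finite sample space, whose points are identified with equal subintervals of $[0,1]$. Put
$$d=\lceil\ln^3N\rceil,\qquad\varepsilon=N^{-1/2}\ln N,\qquad\tau=N^{-1}\ln^5N .$$
By the Varshamov–Gilbert bound there are $2^{\lfloor d/8\rfloor}$ words in $\{-1,1\}^d$ with mutual Hamming distances at least $d/4$. Let $\mathbb F$ be a field of characteristic two with $M+1$ elements, where $M$ is sufficiently large in terms of $N$. Put $k=\lceil\sqrt M\ln N\rceil$.

The class is indexed by the polynomials $\phi$ over $\mathbb F$ of degree at most $kN$. As in secret sharing [15], the first $\lfloor d/8\rfloor$ bits of $\phi(0)$ select a word $\vartheta$. Let $\nu_\phi$ be the law of $k$ independent uniform points of the graph $\{(u,\phi(u)):u\ne0\}$. An observation from the principal component has one of two types.

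- With probability $1-\tau$, it is a pair $(i,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$ with law $(1+\varepsilon\sigma\vartheta_i)/(2d)$.
- With probability $\tau$, it is a triple $(i,\vartheta_i,y)$, where $i$ is uniform and $y\sim\nu_\phi$ is independent of $i$.

Densities with the same word are within distance $2\tau$. Densities with different words are at distance at least $\varepsilon/4$.

*Unknown admixture.* Choose $\phi$ uniformly. Let the admixture produce each type with probability $1/2$, with $(i,\sigma)$ uniform and, in a triple, an independent $y\sim\nu_\phi$.

The variables $y$ disclose at most $kN$ values of $\phi$ at nonzero arguments. They are therefore independent of $\phi(0)$ and may be discarded. What remains of an observation has $4d$ possible values. Their probabilities differ by at most $\varepsilon/(2d)$ from those of a law that does not depend on $\vartheta$ and has all masses at least $c_0/(4d)$. Thus $I(\vartheta;\Xi_N)\le CN\varepsilon^2=o(d)$, and Fano's inequality gives $R_N^+\ge c\varepsilon$.

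*Known admixture.* Fix any $g$. Call a point of $\mathbb F^2$ heavy if an observation from $g$ contains it in its $y$ with probability greater than $N^{-4}k/M$. Call it light otherwise. There are at most $N^4M$ heavy points.

Let $\mathcal L$ be the list of polynomials whose graphs have at least $M/2$ heavy points. Two graphs share at most $kN$ points. Hence $4N^4$ members of $\mathcal L$ would cover at least $2N^4M-8N^9k>N^4M$ heavy points, which is impossible. So $|\mathcal L|<4N^4$.

Mark every triple that shares a light point with another observed triple. An observation from $g$ shares a light point with a given other observation with probability at most $N^{-4}k^2/M$. With probability at least $1-1/N$, all marked triples therefore come from the principal component. If they contain every index $i$, we read off $\vartheta$.

Suppose that $\phi\notin\mathcal L$. For large $M$, a principal triple contains at least $k/4$ distinct light points with probability at least $1-N^{-4}$. Another principal triple misses all these points with probability at most $e^{-k^2/(4M)}\le e^{-\ln^2N/4}$. Moreover, every index occurs in a principal triple, except with probability $de^{-cN\tau/d}$. The marked triples thus reveal $\vartheta$ with probability at least $1-C/N$.

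If they do not contain every index, we choose, among the words $\vartheta'$ of the polynomials in $\mathcal L$, one that maximizes the estimated $h_1$-mass of the set of pairs $\{(i,\vartheta'_i):1\le i\le d\}$. The true word exceeds every other word in this mass by at least $\varepsilon/8$. If $\phi\in\mathcal L$, then by (2) this choice is wrong with probability at most $CN^4e^{-c\ln^2N}$.

In both cases we find $\vartheta$ with probability at least $1-C/N$, uniformly in $g$. Taking any density with this word gives $R_N^-\le2\tau+C/N$. □

## 5. Concluding remarks

Under (W), estimating a convex class at a rate $N^{-a}$ with $1/4<a<1/2$, against all admixtures, is equivalent to the entropy bound $H(\varepsilon)=O(\varepsilon^{2-1/a})$. For $a<1/4$ the equivalence fails, because high peaks of very small mass can help to identify the density.

We do not know the exact order of the risk at $p=2$, where only its exponent is determined. Nor do we know whether the factor in Theorem 3.3 can be replaced by a constant. The estimators used here are not designed for computation.
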